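# Angle-Constrained Formation Control by Static Feedback from Two Local Bearings per Follower

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Shen, Jing and Song proved that planar single integrators on a directed, non-triangulated leader–first follower graph reach a nondegenerate target shape exponentially fast, provided that each follower measures the relative positions of its two neighbors. We keep their graphs and targets, but give each follower only the two bearings, in its own frame. These yield a single angle, which confines the follower to an arc and does not determine its position. Nevertheless, we construct a bounded, continuous, static feedback under which almost every initial configuration converges to the same limit as in their theorem, faster than any exponential. Since a bearing is undefined at zero distance, we assume that readings fade out within an arbitrarily small, unknown radius. With ideal bearings the conclusion holds, outside a null set of initial conditions, for solutions on which followers stay bounded away from their neighbors. The limit is not Lyapunov stable. Under mild regularity assumptions, no static frame-independent bearing law can remove the exceptional set or combine almost global convergence with stability.

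## 1 INTRODUCTION

Formation control asks a group of agents to take up a prescribed shape using local information. Angles are a natural description of a shape, since they do not change under translation, rotation or scaling [1]. They can also be read from a camera without a compass or a range sensor. However, a formation that is specified by angles need not be attainable from angle measurements, and most global results use more information.

Li et al. [2] considered leader–first follower (LFF) graphs, in which every agent after the first two senses two earlier agents. Their Theorem 1 gives global exponential convergence without any triangulation condition, using relative positions. The complex Laplacian method [3] covers more general directed graphs, also using relative positions. Mehdifar et al. [4] obtained almost global convergence on triangulated LFF graphs from two local bearings together with the ratio of the two distances.

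Controllers based on bearings alone make other demands. The triangle controller of [5] needs mutual sensing. The LFF controller of [6] needs a common orientation, given or obtained by alignment, and the controller of [7] uses relative orientations on an undirected graph. The scheme of [8] runs estimators and exchanges messages, and that of [9] relies on persistently exciting motion and relative velocities. Closest to our sensing model is the work of Chen, Cao and Li [10]. There each added agent senses three neighbors, so that it measures two angles, and convergence is local.

The third neighbor reflects a count. Infinitesimal angle rigidity of $n$ points requires $2n-4$ angles [10], whereas the followers of an LFF graph measure only $n-2$.

Our main contribution is to show that these $n-2$ angles suffice for convergence, without memory, clocks or communication. Theorem 1 has the same graphs, targets and limit as [2, Theorem 1]. It replaces relative positions by bearings, respects any speed bound, and gives an error $\mathcal O(\exp(-t^\beta))$ for any prescribed $\beta\ge1$. It holds for almost all initial positions when readings fade at contact. For ideal bearings it also requires followers to stay separated from their neighbors. Two features of [2] are lost: convergence from every initial position, and Lyapunov stability. Theorem 2 shows that both losses are forced for regular static frame-independent laws.

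The idea is that the direction of the arc at the follower depends on where the follower is on it. A motion at a fixed angle to the bearings therefore increases the measured angle on one side of a chosen point and decreases it on the other. We use such motions as gates that can be passed only beyond a chosen point, and we alternate their directions. The alternation recalls Nussbaum's gains [11], although no adaptive state is present here. Giving up stability to obtain almost global convergence by static feedback has a precedent in nonholonomic control [12].

*Notations:* We identify $\mathbb R^2$ with $\mathbb C$ and write $\iota$ for the imaginary unit. Let $x_+=\max\{x,0\}$ and $\Delta_w(x)=(w-|x|)_+$. For $0<a<1$ and $r>0$, put
$$\Lambda_a(r)=\big(1+(\log(1/r))_+\big)^a,\qquad \omega_a(r)=r\Lambda_a(r),$$
and let $\omega_a(0)=0$. The function $\Lambda_a$ is nonincreasing and $\omega_a$ is increasing. The letters $C$ and $\mu$ denote positive constants that may change from line to line. "Null" and "almost every" refer to Lebesgue measure.

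## 2 Problem Formulation

### 2.1 Graph-Related Notions

The sensing graph has vertices $1,\dots,n$, with $n\ge3$. The set $\mathcal N_k$ consists of the agents sensed by agent $k$. Agents $3,\dots,n$ are called followers. The target shape is given by a configuration $p^*\in\mathbb C^n$. The following two assumptions are those of [2].

**Assumption 1.** $\mathcal N_1=\emptyset$, $\mathcal N_2=\{1\}$, and every follower $k$ has exactly two neighbors, both with indices below $k$.

**Assumption 2.** If $\mathcal N_k=\{i,j\}$, then $p_i^*,p_j^*,p_k^*$ are not collinear.

The two neighbors of a follower need not be adjacent, and $p^*$ need not be generic.

### 2.2 Agent Dynamics and Sensing Capability

The agents obey $\dot p_k=u_k$, with $p_k,u_k\in\mathbb C$. Each local frame differs from the global frame by an unknown rotation, which may vary in time. Follower $k$ can tell its neighbors apart and reads, in its own frame,
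$$\hat b_{ki}=\chi(|p_i-p_k|)\,\frac{p_i-p_k}{|p_i-p_k|},\qquad i\in\mathcal N_k, \tag{1}$$
with $\hat b_{ki}=0$ if $p_i=p_k$. We speak of *ideal bearings* when $\chi=1$ on $(0,\infty)$. Ideal bearings are discontinuous at contact, so our unconditional result uses the following model.

**Assumption 3.** The function $\chi:[0,\infty)\to[0,1]$ is Lipschitz, vanishes exactly at $0$, and equals $1$ on $[r_0,\infty)$ for some $r_0>0$.

**Remark 1.** The radius $r_0$ may be arbitrarily small, and the controller will depend on neither $r_0$ nor $\chi$. Beyond $r_0$, a reading carries no information about range.

### 2.3 Problem Statement

As in [2], we set $u_1=u_2=0$ and assume $p_1(0)\ne p_2(0)$. The copy of the target selected by these two agents is
$$p_k^\dagger=p_1(0)+\frac{p_2(0)-p_1(0)}{p_2^*-p_1^*}\,(p_k^*-p_1^*). \tag{2}$$

*Problem:* For each follower, find a control $u_k$ that is a fixed function of its two current readings, such that $p(t)\to p^\dagger$.

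## 3 Angle-Constrained LFF Formation Control from Bearings

### 3.1 The Angle Constraint Seen by a Follower

Fix a follower $k$. We omit the index $k$ where possible. Name its neighbors $i,j$ so that
$$\alpha=\arg\frac{p_j^*-p_k^*}{p_i^*-p_k^*}\in(0,\pi),$$
and put
$$d^*=\frac{|p_i^*-p_k^*|-|p_j^*-p_k^*|}{|p_i^*-p_j^*|}\in(-1,1).$$
Both numbers are determined by the angles of the target triangle.

Suppose for now that the neighbors are at rest at distinct points. Apply an orientation-preserving similarity that sends $p_i$ to $-1$ and $p_j$ to $1$. Let $z$ be the follower's position and $z^*$ its desired position. For $z\ne\pm1$, let $r_i,r_j$ be the distances and $b_i,b_j$ the unit vectors from $z$ to $-1$ and $1$. Define
$$\sigma=\arg(b_j/b_i),\quad s=\sin\frac\sigma2,\quad c=\cos\frac\sigma2,\quad R=\frac{r_i+r_j}2,\quad d=\frac{r_i-r_j}2 .$$
The follower measures $\sigma$, but not $d$ or $R$. The pair $(R,d)$ determines $z$ up to conjugation. The pair $(d,\sigma)\in(-1,1)\times(0,\pi)$ is a smooth chart of the upper half-plane, in which $z^*$ has coordinates $(d^*,\alpha)$.

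Let $\mathcal A$ be the circular arc $\{\sigma=\alpha\}$ together with its ends $\pm1$. Off $\mathcal A$, we take $\sigma\in(\alpha,\alpha+2\pi)$. The complement of $\mathcal A$ then consists of:

- the region $\mathcal I=\{\alpha<\sigma<\pi\}$ between the arc and its chord;
- the chord $(-1,1)$, where $\sigma=\pi$;
- the lower half-plane $\mathcal H=\{\pi<\sigma<2\pi\}$;
- the left ray $(-\infty,-1)$ and the right ray $(1,\infty)$, where $\sigma=2\pi$;
- the rest of the upper half-plane, $\mathcal U=\{2\pi<\sigma<2\pi+\alpha\}$.

For $|d|<1$ and $0<\sigma<\pi$, define
$$M(d,\sigma)=\frac{2s^2\sqrt{1-d^2c^2}}{1-d^2},\qquad K(d,\sigma)=\frac{cd}{s\sqrt{1-d^2c^2}} .$$
Note that $\partial_dK=(c/s)(1-d^2c^2)^{-3/2}>0$.

**Lemma 1.** *For $z\ne\pm1$,*
$$R^2s^2+d^2c^2=1,\qquad s^2=\frac{1-d^2}{R^2-d^2}. \tag{3}$$
*If $\dot z=\rho\, b_ie^{\iota\sigma/2}(-N+\iota F)$ with $\rho,N,F$ real, then*
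$$\dot R=\rho Nc,\qquad \dot d=\rho Fs,\qquad \dot\sigma=-\frac{2\rho}{r_ir_j}(NsR+Fcd). \tag{4}$$
*In $\mathcal I$, the last equation reads $\dot\sigma=-\rho M\,(N+sFK)$.*

*Proof:* The law of cosines, $4=r_i^2+r_j^2-2r_ir_j\cos\sigma$, gives (3). For $l=i,j$ we have $\dot r_l=-\operatorname{Re}(\dot z/b_l)$ and $\frac{\mathrm d}{\mathrm dt}\arg b_l=-\operatorname{Im}(\dot z/b_l)/r_l$. Substituting
$$\dot z/b_i=\rho(c+\iota s)(-N+\iota F),\qquad \dot z/b_j=\rho(c-\iota s)(-N+\iota F)$$
gives (4). In $\mathcal I$, (3) yields $sR=\sqrt{1-d^2c^2}$ and $r_ir_j=(1-d^2)/s^2$, which proves the last claim. ∎

### 3.2 Controller Design

Put $M^*=M(d^*,\alpha)$ and $\kappa=M^*\partial_dK(d^*,\alpha)>0$. Define
$$w_{m+1}=w_m^{3/2},\qquad L_m=\log\frac1{2\kappa w_m},\qquad m\ge1,$$
where $w_1>0$ is small enough that
$$w_1\le\tfrac1{25},\qquad 6w_1<\pi-\alpha,\qquad L_1\ge1,\qquad d^*+5w_1L_1<1. \tag{5}$$

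Write $y=\sigma-\alpha$ for the angle error. For each $m$ we introduce two intervals of $y$, called *gates*.

| Gate | Interval | Center $y_c$ | Sign $\varsigma$ | Threshold $\theta$ |
|---|---|---|---|---|
| forward | $[4w_m,6w_m]$ | $5w_m$ | $+1$ | $d^*+5w_mL_m$ |
| backward | $[2w_m,4w_m]$ | $3w_m$ | $-1$ | $d^*+w_mL_m$ |

By (5), the sequence $w_mL_m$ decreases, so all thresholds lie in $(d^*,1)$. Let $\Gamma$ be the set of all centers. Since $5w_{m+1}\le w_m$, the gates have disjoint interiors, and $\operatorname{dist}(y,\Gamma)=|y-y_c|$ on each gate. Let $\phi(y)=\varsigma\Delta_{w_m}(y-y_c)$ on each gate and $\phi=0$ elsewhere.

For $0<y\le6w_1$, set
$$F(\sigma)=\frac{\phi(y)}s,\qquad N(\sigma)=\frac{\operatorname{dist}(y,\Gamma)}{M^*}-\phi(y)K(\theta,\sigma), \tag{6}$$
where $\theta$ is the threshold of the gate containing $y$ and the last term is absent off the gates.

For $\alpha+6w_1\le\sigma\le\pi$, let $F=0$ and let $N$ be affine, with end values $w_1/M^*$ and $1$.

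For $\pi\le\sigma\le2\pi+\alpha$, put $\eta=\alpha/4$ and set
$$F(\sigma)=-c\,\Delta_{2\eta}(\sigma-2\pi-\eta),\qquad N(\sigma)=s_+-\Delta_\eta(\sigma-2\pi-3\eta). \tag{7}$$

Finally, fix $\beta\ge1$, and let $\beta_k=\beta+1/k$ and $a_k=1-1/\beta_k\in(0,1)$. Define
$$g_k(\sigma)=\Lambda_{a_k}(\sigma-\alpha)\,e^{\iota\sigma/2}\big(-N(\sigma)+\iota F(\sigma)\big)$$
on $(\alpha,\alpha+2\pi]$, and extend it with period $2\pi$. Then $g_k(\alpha)=0$. With an arbitrary gain $\gamma_k>0$, the control law is
$$u_k=\gamma_k\,|\hat b_{kj}|\;\hat b_{ki}\;g_k\big(\arg(\hat b_{kj}/\hat b_{ki})\big), \tag{8}$$
with $u_k=0$ if a reading vanishes.

Informally, (7) carries the follower around its neighbors and through the gap between them. The gates (6) then steer $d$ to $d^*$ while $\sigma$ descends to $\alpha$.

**Lemma 2.** *The law (8) has the following properties.*

1. *It has the same form in every local frame, and $|u_k|\le\gamma_k\max|g_k|<\infty$.*
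2. *Under Assumption 3, changing $(p_i,p_j,p_k)$ by at most $r$ changes $u_k$ by at most $C\omega_{a_k}(r)$. Closed-loop solutions exist for all time, are unique in both time directions, and depend continuously on their initial values.*

*Proof:* Rotating both readings rotates $u_k$ by the same angle, which gives frame independence.

Drop the subscript $a_k$. The function $h(y)=e^{\iota\sigma/2}(-N+\iota F)$, extended by $h(0)=0$, is Lipschitz on $[0,2\pi]$ and vanishes at $2\pi$. Indeed, the terms containing $\phi$ have uniformly bounded slopes on the gates and vanish at their ends. Since $|h(y)|\le Cy$ and $y|\Lambda'(y)|\le\Lambda(y)$, we get $|(\Lambda h)'|\le C\Lambda$ almost everywhere. Also $\int_0^r\Lambda\le C\omega(r)$, because $\Lambda(rx)\le\Lambda(r)\Lambda(x)$. Thus $g_k$ is bounded and has modulus of continuity $C\omega$.

The readings (1) are Lipschitz functions of the positions. If a nonzero reading $\hat b$ changes by $r$ to another nonzero value, its argument changes by at most $\pi r/|\hat b|$. Hence $u_k$ changes by at most
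$$Cr+C|\hat b|\,\omega(\pi r/|\hat b|)\le C\omega(r).$$
If the old or the new reading is zero, the change is at most $Cr$. The statements about solutions follow from boundedness and Osgood's uniqueness criterion, since $\int_0^1\mathrm dr/\omega(r)=\infty$. ∎

### 3.3 A Follower with Stationary Neighbors

In this subsection Assumption 3 holds and the neighbors are at rest. Every point of $\mathcal A$ is an equilibrium, so no other solution reaches $\mathcal A$ in finite time. Off $\mathcal A$, Lemma 1 applies with
$$\rho=\frac{2\gamma_k}{\ell}\,\chi(\ell r_i/2)\,\chi(\ell r_j/2)\,\Lambda_{a_k}(y)>0,\qquad \ell=|p_i-p_j|. \tag{9}$$
We call $\int\rho\,\mathrm dt$ the *reduced time* and denote derivatives with respect to it by a prime. For $0<y\le6w_1$, Lemma 1 and (6) give
$$d'=\phi,\qquad y'=-\frac M{M^*}\operatorname{dist}(y,\Gamma)-M\phi\,\big(K(d,\sigma)-K(\theta,\sigma)\big). \tag{10}$$

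For a gate of index $m$, write $w=w_m$, $L=L_m$ and $\varepsilon=\kappa w=e^{-L}/2$, and use the variables
$$X=\varsigma(d-\theta)/w,\qquad \xi=(y-y_c)/w\in[-1,1].$$
The symbol $\tilde{\mathcal O}(\varepsilon^q)$ denotes a quantity bounded by $C\varepsilon^qL^C$, with $C$ independent of $m$ and of the solution.

**Lemma 3 (Passage through a gate).**

1. *Every solution in a gate leaves it through the lower end in finite time. If it entered through the upper end, it leaves with $X\ge0$.*
2. *For all large $m$, a solution entering through the upper end with $X\le-4L$ leaves with $X=L+\tilde{\mathcal O}(\varepsilon)$. If also $X\ge-6L$ at entry, the passage takes reduced time $\mathcal O(L)$.*

*Proof:* *Part 1.* In the gate, $\varsigma d$ is nondecreasing, and $y'<0$ at both ends. We first show that $d$ stays bounded away from $\varsigma$. Suppose that $\varsigma(d-\theta)$ reaches $(1-\varsigma\theta)/2$. From then on, (10) and $M\ge\mu/(1-d^2)$ give
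$$-y'\ge\frac{\mu|\phi|}{1-\varsigma d}=-\mu\big(\log(1-\varsigma d)\big)'.$$
As $y$ can fall by at most $2w$ in the gate, $1-\varsigma d$ is bounded below. Hence the solution stays in a compact subset of $\mathcal I$ while it is in the gate.

If it never left, we would have $\int|\phi|\le2$ with $\phi$ uniformly continuous in reduced time, and so $\phi\to0$. Then $|\xi|\to1$, and (10) would give $y'\le-\mu$ eventually, a contradiction.

At the center, $y'>0$ whenever $X<0$. A solution coming from above therefore reaches the center with $X\ge0$, and $X$ does not decrease afterwards.

*Part 2.* By the mean value theorem, (10) becomes
$$X'=1-|\xi|,\qquad \xi'=-P|\xi|-\varepsilon Q\,(1-|\xi|)X, \tag{11}$$
where $P=M/M^*$ and $Q=M\,\partial_dK(\tilde d,\sigma)/\kappa$ for some $\tilde d$ between $d$ and $\theta$. While $|X|\le6L$, the quantities $d-d^*$, $\theta-d^*$ and $y$ are all $\mathcal O(wL)$. In this range $P,Q=1+\tilde{\mathcal O}(\varepsilon)$, and therefore
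$$(X-\xi)'=1+\tilde{\mathcal O}(\varepsilon). \tag{12}$$

*Above the center.* By Part 1, there is an instant with $X=-4L$ and $0<\xi\le1$. Put $Z=\xi+\varepsilon(X-1)$, so that $|Z|\le2$ at that instant. While $\xi\ge0$ and $|X|\le6L$, (11) gives
$$Z'=-Z+\tilde{\mathcal O}(\varepsilon)\,\xi+\tilde{\mathcal O}(\varepsilon^2)=-Z+\tilde{\mathcal O}(\varepsilon)|Z|+\tilde{\mathcal O}(\varepsilon^2).$$
Thus $|Z|'\le-|Z|/2+\tilde{\mathcal O}(\varepsilon^2)$ almost everywhere. Since $X'\le1$, it takes reduced time at least $4L$ to reach $X=0$. From then on,
$$|Z|\le2e^{-2L}+\tilde{\mathcal O}(\varepsilon^2)=\tilde{\mathcal O}(\varepsilon^2),$$
that is, $\xi=\varepsilon(1-X)+\tilde{\mathcal O}(\varepsilon^2)$. The center is therefore reached with $X=1+\tilde{\mathcal O}(\varepsilon)$.

*Below the center.* Now $X>0$, so $\xi'<0$. Put $W=|\xi|+\varepsilon(X+1)$, and note that $W\ge\max\{|\xi|,\varepsilon\}$. While $X\le6L$,
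$$W'=W+\tilde{\mathcal O}(\varepsilon)|\xi|+\tilde{\mathcal O}(\varepsilon^2)=\big(1+\tilde{\mathcal O}(\varepsilon)\big)W.$$
In this range $\varepsilon\le W\le2$, so at most $2L$ units of reduced time can elapse. Hence $X\le2L+2<6L$, and the estimate holds until the exit.

The variable $W$ starts at $2\varepsilon(1+\tilde{\mathcal O}(\varepsilon))$ and ends at $1+\tilde{\mathcal O}(\varepsilon)$. This half of the passage thus lasts $L+\tilde{\mathcal O}(\varepsilon)$. By (12), $X-\xi$ grows from $1+\tilde{\mathcal O}(\varepsilon)$ to $1+L+\tilde{\mathcal O}(\varepsilon)$. Since $\xi=-1$ at the exit, $X=L+\tilde{\mathcal O}(\varepsilon)$ there.

If $X\ge-6L$ at entry, then (12) holds during the whole passage, which therefore lasts $\mathcal O(L)$. ∎

**Lemma 4.** *There is a set $S$, consisting of $\mathcal A$ and at most one further orbit, such that every solution with $z(0)\notin S$ satisfies*
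$$|z(t)-z^*|\le C\exp(-\mu t^{\beta_k}),\qquad t\ge0,$$
*with constants that may depend on the solution.*

*Proof:* *Step 1 (The region $\mathcal U$).* On the rays, $N=0$ and $F>0$, so $\dot z=-\iota\rho Fb_i$. Solutions thus cross the left ray downward and the right ray upward. On the chord, $\dot z=\iota\rho$, so they cross it upward into $\mathcal I$.

In $\mathcal U$ we have $s,c<0$ and $N\le0\le F$. By (4), $R$ is nondecreasing and $d$ is nonincreasing. Moreover, $N\ne0$ only if $\sigma>2\pi+2\eta$, in which case (3) gives $R<1/\sin\eta<2/\eta$. During a stay in $\mathcal U$, therefore, $R$ never exceeds the larger of its starting value and $2/\eta$.

A solution that stayed in $\mathcal U$ forever would consequently converge to an equilibrium with $R>1$. This equilibrium is not on $\mathcal A$, because $F=0$ and $\dot\sigma\le0$ whenever $\sigma\ge2\pi+3\eta$. But $N$ and $F$ have no common zero in $[2\pi,2\pi+\alpha)$. Hence every solution in $\mathcal U$ leaves it, necessarily through the left ray.

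*Step 2 (The region $\mathcal H$).* Here $\dot R=-\rho s|c|<0$ and
$$-\frac{\mathrm dd}{\mathrm dR}=\Delta_{2\eta}(\sigma-2\pi-\eta)\in[0,\eta]. \tag{13}$$
A passage from the left ray to the right ray raises $d$ by $2$, so it lowers $R$ by at least $2/\eta$. If $R_q$ and $R_{q+1}$ are the values of $R$ at consecutive crossings of the left ray, then Step 1 gives
$$R_q>2/\eta,\qquad R_{q+1}\le\max\{R_q-2/\eta,\ 2/\eta\}.$$
There can thus be only finitely many crossings. Every solution starting off $\mathcal A$ either reaches $\mathcal I$ or eventually stays in $\mathcal H$.

In the second case, monotonicity of $R$ and $d$ shows that it converges to an equilibrium in the closed lower half-plane. The only such equilibria are $\pm1$. Since $d>-1$ is nondecreasing, the limit is $1$.

Two such solutions are graphs $d_1(R),d_2(R)>0$ for $R$ near $1$. By (3), $\sigma$ increases with $d>0$ at fixed $R$ in $\mathcal H$, so the right side of (13) is nondecreasing in $d$. Hence $|d_1-d_2|$ does not decrease as $R\downarrow1$. As it tends to zero, the graphs coincide. The second case therefore occurs on at most one orbit, which we add to $\mathcal A$ to form $S$.

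*Step 3 (The region $\mathcal I$).* Off the gates, $F=0$ and $N>0$, so $d$ is constant and $y$ decreases to the next gate. By Lemma 3(1), the solution passes in order through all gates below its starting level.

Let $m$ be large. The solution leaves the forward gate with $d\ge d^*+5w_mL_m$, so it enters the backward gate with $X\le-4L_m$. By Lemma 3(2), it leaves the backward gate with
$$|d-d^*|=w_m|L_m-X|\le Cw_m^2L_m^C\le w_{m+1}. \tag{14}$$

Call the descent from $y=6w_m$ to $y=6w_{m+1}$ *stage $m$*. By (14) for the preceding stage, a late stage begins with $|d-d^*|\le w_m$. The forward gate is then entered with $X=-5L_m+\mathcal O(1)$. By Lemma 3(2), the same holds for the backward gate. Both passages take reduced time $\mathcal O(L_m)$, and $|d-d^*|\le7w_mL_m$ throughout.

On $[6w_{m+1},2w_m]$ we have $\operatorname{dist}(y,\Gamma)\ge y/6$, so $y'\le-\mu y$. The rest of the stage therefore also takes reduced time $\mathcal O(L_m)$. During the whole stage,
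$$|z-z^*|\le Cw_mL_m\le Ce^{-L_m/2}. \tag{15}$$

By (9), $\rho\ge\mu L_m^{a_k}$ during stage $m$, so its actual duration is $\mathcal O(L_m^{1/\beta_k})$. Since $L_{m+1}/L_m\to3/2$, every time $t$ in stage $m$ satisfies $t\le CL_m^{1/\beta_k}$. Together with (15), this proves the lemma. ∎

### 3.4 Formation Shape Control

The cascade argument of [2] uses input-to-state stability, which fails here because of the arc of equilibria. We use instead that each follower's neighbors converge with a larger exponent than its own. The first part of the next proof is a standard construction from the theory of asymptotic equivalence. The second part shows that the exceptional set remains null.

**Lemma 5.** *Let $1<b<b'$ and $a=1-1/b$. Let $f(z)$ and $\tilde f(t,z)$ be bounded continuous planar vector fields with modulus of continuity $C\omega_a$ in $z$, such that*
$$\sup_z|\tilde f(t,z)-f(z)|\le C\exp(-\mu t^{b'}),\qquad t\ge0.$$
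*Let $\Phi_t$ be the flow of $f$. For each solution $z(\cdot)$ of $\dot z=\tilde f(t,z)$, there is a point $v=V(z(0))$ such that*
$$|z(t)-\Phi_t(v)|\le C\exp(-\mu t^{b'}),\qquad t\ge0, \tag{16}$$
*with new constants that are independent of $z(0)$. If $S$ is a countable union of rectifiable curves, then $V^{-1}(S)$ is null.*

*Proof:* For $r\ge0$ and $\delta>0$, we have $\omega_a(r)\le(r+\delta)\Lambda_a(\delta)$. Consider two solutions, each of $f$ or of $\tilde f$, on a time interval of length $T$. Suppose that they are within $\delta$ of each other at one end, and that their fields differ by at most $\delta$ on the interval. By Gronwall's inequality, their distance on the interval is at most
$$2\delta\exp\big(CT\Lambda_a(\delta)\big)\le C\exp(CT^b)\,\delta^{9/10}. \tag{17}$$
The second bound holds for $\delta$ in any fixed bounded range. It follows from Young's inequality in the form $CTx^a\le x/10+C'T^b$.

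For integers $q\ge0$, put $v_q=\Phi_{-q}(z(q))$. By (17),
$$|z(t)-\Phi_t(v_q)|\le C\exp(-\mu q^{b'}),\qquad q\le t\le q+1.$$
At $t=q+1$, this compares $\Phi_{q+1}(v_{q+1})$ with $\Phi_{q+1}(v_q)$. Applying (17) backward in time and using $b'>b$, we obtain
$$|\Phi_t(v_{q+1})-\Phi_t(v_q)|\le C\exp(-\mu q^{b'}),\qquad 0\le t\le q+1.$$
Thus $v_q$ converges to a point $v$. Summing over $q\ge\lfloor t\rfloor$ gives (16).

Now take two solutions $z_1,z_2$ of $\tilde f$ with $|V(z_1(0))-V(z_2(0))|\le r<1$. With $\mu$ as in (16), choose $T$ so that $\exp(-\mu T^{b'})=r$. As $r\to0$, we have $\exp(CT^b)=r^{-o(1)}$. By (16) and (17),
$$|z_1(T)-z_2(T)|\le r^{9/10-o(1)}.$$
Applying (17) backward to $\tilde f$ gives, for small $r$,
$$|z_1(0)-z_2(0)|\le r^{81/100-o(1)}\le r^{3/4}.$$

A rectifiable curve can be covered by $\mathcal O(1/r)$ sets of diameter $r$. Its preimage under $V$ is then covered by $\mathcal O(1/r)$ sets of diameter at most $r^{3/4}$, and so has outer measure $\mathcal O(r^{1/2})$. Letting $r\to0$ completes the proof. ∎

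**Theorem 1.** *Let Assumptions 1 and 2 hold, and let agents $1$ and $2$ rest at any two distinct points. Choose any $\beta\ge1$ and any gains $\gamma_k>0$, and let the followers use (8).*

1. *Under Assumption 3, for almost every $(p_3(0),\dots,p_n(0))$ there is a constant $C$ such that*
$$\|p(t)-p^\dagger\|\le C\exp(-t^\beta),\qquad t\ge0, \tag{18}$$
*where $p^\dagger$ is given by (2).*
2. *With ideal bearings, there is a null set of initial follower positions outside which (18) holds for every solution satisfying $\inf_t|p_k(t)-p_i(t)|>0$ for all $k\ge3$ and $i\in\mathcal N_k$.*

*Proof:* *Part 1.* By Assumption 1, the motion of agents $3,\dots,k$ depends only on their own initial positions. Let $G_k\subset\mathbb C^{k-2}$ be the set of these positions for which there are $C,\mu>0$ with
$$|p_l(t)-p_l^\dagger|\le C\exp(-\mu t^{\beta_l}),\qquad t\ge0,\quad 3\le l\le k.$$
By continuous dependence, $G_k$ is a countable union of closed sets, and hence measurable. We show by induction that its complement is null.

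*Base case ($k=3$).* The neighbors of agent $3$ are at rest, so Lemma 4 applies. Its exceptional set is a countable union of rectifiable curves, and is therefore null.

*Induction step.* Fix a point of $G_{k-1}$, and let $\mathcal N_k=\{i,j\}$. Let $\tilde f(t,\cdot)$ be the field (8) with the neighbors at $p_i(t),p_j(t)$. Let $f$ be the same field with the neighbors at $p_i^\dagger,p_j^\dagger$, which are distinct by Assumption 2. Both neighbor errors are $\mathcal O(\exp(-\mu t^{\beta_{k-1}}))$. By Lemma 2, the hypotheses of Lemma 5 hold with $b=\beta_k$ and $b'=\beta_{k-1}$.

Let $S$ be the exceptional set of Lemma 4 for $f$, in the original coordinates. By Lemma 5, $v=V(p_k(0))\notin S$ for almost every $p_k(0)$. For these initial positions, (16) and Lemma 4 give
$$|p_k(t)-p_k^\dagger|\le|p_k(t)-\Phi_t(v)|+|\Phi_t(v)-p_k^\dagger|\le C\exp(-\mu t^{\beta_k}).$$
Fubini's theorem now shows that the complement of $G_k$ is null. Since $\beta_n>\beta$, (18) holds on $G_n$.

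*Part 2.* Apply Part 1 to $\chi_q(r)=\min\{qr,1\}$ for $q=1,2,\dots$, and take the union of the resulting null sets. A solution with ideal bearings whose neighbor distances remain at least $1/q$ is also a solution for $\chi_q$. The claim follows. ∎

**Remark 2.** A follower needs only its target triangle, its index and $\beta$. The gains are unrestricted, so any positive speed bound can be met. The exponent $\beta$ is independent of the target angles, whereas the rate in [2] is exponential and is governed by the squared sines of the follower angles. On the other hand, the constant in (18) depends on the design and on the initial configuration, and we give no uniform bound for it. We claim neither collision avoidance nor robustness to persistent noise.

We next show why Theorem 1 excludes a null set and does not assert stability. A static law of two ideal bearings that commutes with rotations of the local frame has the form $u=b_i\,g(\sigma)$. It suffices to consider agent $3$, whose neighbors are at rest. The proof uses bipolar coordinates, which were brought into formation control in [4].

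**Theorem 2.** *In the upper half-plane of Section 3.1, consider $\dot z=\rho(z)\,b_i\,g(\sigma)$. Assume that $\rho>0$ and $g$ are continuous, that $g$ is locally Lipschitz away from $\alpha$, and that solutions are unique in both time directions. Suppose that some solution converges to $z^*$.*

1. *Every point of the open arc $\{\sigma=\alpha\}$ is an equilibrium. In particular, $z^*$ does not attract any full neighborhood of itself.*
2. *If $z^*$ is Lyapunov stable, then the initial points whose solutions do not converge to $z^*$ have positive measure.*

*Proof:* The limit of a solution is an equilibrium, so $g(\alpha)=0$. This proves Part 1.

For Part 2, put $\zeta=\log\frac{z-1}{z+1}=\tau+\iota\sigma$. Then $\dot\zeta=(\rho/r_i)\,g(\sigma)(1-e^{-\zeta})$. Let
$$B(\tau,\sigma)=\arg(1-e^{-\zeta})\in(0,\pi).$$
Since $\cot B=(e^\tau-\cos\sigma)/\sin\sigma$, we have $\partial_\tau B<0$. Parametrize a nonconstant orbit in $\{0<\sigma<\alpha\}$ by arc length in the $\zeta$-plane, so that
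$$\tau'=\cos\psi,\qquad\sigma'=\sin\psi,\qquad\psi=\arg g(\sigma)+B(\tau,\sigma).$$
Along the orbit $g\ne0$, so $\arg g$ is locally Lipschitz. At a zero of $\sigma'$, the term $\arg g(\sigma)$ therefore has derivative zero, and
$$\sigma''=\cos^2\psi\;\partial_\tau B<0.$$
Every critical point of $\sigma$ is thus a strict local maximum. Hence an orbit that tends to $z^*$ within $\{0<\sigma<\alpha\}$ has $\sigma'>0$ throughout. It is a graph $\tau(\sigma)$ with slope $\cot\psi$, where we may take $\psi\in(0,\pi)$.

Suppose that two such graphs satisfy $\tau_1<\tau_2$ at some $\sigma$. Then $\psi_1>\psi_2$, so $\cot\psi_1<\cot\psi_2$, and $\tau_2-\tau_1$ increases from there on. The two graphs cannot have the same limit. At most one orbit therefore tends to $z^*$ within $\{0<\sigma<\alpha\}$.

If $z^*$ is stable, solutions starting near it with $\sigma<\alpha$ stay near it, and by Part 1 they cannot cross the arc. Their initial points form an open set, and only those on one orbit can converge to $z^*$. ∎

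The law (8) satisfies these hypotheses, so its limit is not Lyapunov stable. Indeed, a follower starting just outside its arc first travels around a neighbor.

### 3.5 Formation Maneuver Control

As in [2], the first two agents can set the translation, orientation and scale of the formation if all agents know a reference velocity.

**Corollary 1.** *Let Assumptions 1–3 hold. Suppose that every agent knows a common piecewise continuous velocity $v_r(t)$ in its own frame, that $u_1=v_r$, and that each follower adds $v_r$ to (8). Suppose also that agent $2$ moves independently of the followers and achieves $p_2-p_1=\delta^*\ne0$ from some finite time on. Then, for almost all initial follower positions and all $k\ge3$, both*
$$p_k-p_1-\delta^*\frac{p_k^*-p_1^*}{p_2^*-p_1^*}\qquad\text{and}\qquad \dot p_k-v_r$$
*are $\mathcal O(\exp(-t^\beta))$.*

*Proof:* In the variables $p_k-p_1$, the followers obey (8), and the errors of agents $1$ and $2$ vanish after a finite time. The induction step in the proof of Theorem 1 therefore applies to every $k\ge3$, with $b'=\beta+1/2$ when $k=3$. It gives position errors $\mathcal O(\exp(-\mu t^{\beta_n}))$. The velocity estimate follows from Lemma 2, because (8) vanishes at the target. ∎

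## 4 A DESIGN EXAMPLE

We illustrate the choice of parameters; no simulations or experiments are reported. Suppose that a follower must occupy the right-angled vertex of an isosceles right triangle. Then $\alpha=\pi/2$, $d^*=0$ and $M^*=\kappa=1$. The measured angle is already correct on a whole semicircle, and the target is its midpoint.

The value $w_1=1/25$ satisfies (5), with $L_1=\log12.5\approx2.53$. The first two gates are centered at the angle errors $0.2$ and $0.12$, with thresholds of about $0.51$ and $0.10$. The next two are centered at $0.04$ and $0.024$, with thresholds of about $0.17$ and $0.03$. By (14), after the $m$-th pair of gates the unmeasured quantity $d$ satisfies $|d|\le25^{-(3/2)^m}$, for all sufficiently large $m$.

## 5 CONCLUSION

On every LFF graph and for every nondegenerate planar target, a static law using two local bearings per follower drives almost every initial configuration to the target shape faster than any exponential. This holds when readings fade at contact and, with ideal bearings, when followers stay separated from their neighbors. Among regular static frame-independent laws, neither the exceptional set nor the loss of Lyapunov stability can be avoided. Bounds on the transient, the effect of measurement noise, and the extension to three dimensions are not addressed here.
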